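# The Dimension-Free Complexity Exponent of a Spectral PRP Conjugate Gradient Method on Smooth Convex Functions Grows Linearly with L/ρ

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the spectral Polak-Ribière-Polyak (PRP) method with a modified Wolfe-type line search whose decrease test is $f(x_k)-f(x_{k+1})\ge\rho\|x_{k+1}-x_k\|^2$. The objective is convex, has an $L$-Lipschitz gradient and has a minimizer $x^*$. Once $L/\rho$ exceeds an absolute constant, the worst-case number of iterations needed to reach $f(x_k)-f(x^*)\le\epsilon L\|x_0-x^*\|^2$, over all dimensions and all admissible stepsizes, is $\epsilon^{-\Theta(L/\rho)}$ as $\epsilon\to0$. Steepest descent with the same line search needs only $O(1/\epsilon)$ iterations. For such $L/\rho$, the iterates in $\ell^2$ can be unbounded, and they can fail to converge weakly even when the level sets are bounded. For large $L/\rho$ the same failures occur with exact steps, with an exponent of order at least $(L/\rho)^{1/4}$. They therefore also affect the classical PRP and Hestenes-Stiefel methods, even under the strong Wolfe conditions with a sufficiently small Armijo constant.

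**Keywords:** convex optimization, conjugate gradient, worst-case complexity, weak convergence

**Mathematics Subject Classification:** 90C25, 90C30, 90C60

## 1 Introduction

We are concerned with the problem

$$\min f(x),\quad x\in H, \tag{1.1}$$

where $H$ is $R^n$ or a real Hilbert space and $f$ is smooth. Write $g=\nabla f$ and $g_k=g(x_k)$.

The spectral PRP method of Wan, Yang and Wang [15] sets $x_{k+1}=x_k+\alpha_kd_k$, where $d_0=-g_0$ and, for $k\ge1$,

$$d_k=-\theta_kg_k+\beta_k^{PRP}d_{k-1},\qquad \beta_k^{PRP}=\frac{\langle g_k,g_k-g_{k-1}\rangle}{\|g_{k-1}\|^2}, \tag{1.2}$$

$$\theta_k=\frac{\langle d_{k-1},g_k-g_{k-1}\rangle}{\|g_{k-1}\|^2}-\frac{\langle d_{k-1},g_k\rangle\langle g_k,g_{k-1}\rangle}{\|g_k\|^2\|g_{k-1}\|^2}. \tag{1.3}$$

A stepsize is admissible if

$$f(x_k)-f(x_{k+1})\ge\rho\alpha_k^2\|d_k\|^2,\qquad \langle g_{k+1},d_k\rangle\ge-2\sigma\alpha_k\|d_k\|^2. \tag{1.4}$$

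**Algorithm 1.**

**Step 0** Fix $0<\rho<\sigma$ and $x_0\in H$, and let $k=0$.

**Step 1** Stop if $g_k=0$. Otherwise form $d_k$ as above.

**Step 2** Take any admissible $\alpha_k>0$.

**Step 3** Move to $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ and repeat from Step 1.

We call any sequence obtained in this way a *run*. By induction, $\theta_k=1+\beta_k^{PRP}\langle g_k,d_{k-1}\rangle/\|g_k\|^2$. Hence, with $\beta_k=\beta_k^{PRP}$,

$$d_k=-g_k+\beta_k\Pi_kd_{k-1},\qquad \langle g_k,d_k\rangle=-\|g_k\|^2, \tag{1.5}$$

where $\Pi_k$ is the orthogonal projection onto $g_k^\perp$. In this form the direction goes back to Cheng [5]. With exact line searches it coincides with the PRP, Hestenes-Stiefel and Liu-Storey directions, and with the three-term direction of [16].

For a Lipschitz gradient and a bounded level set, $\liminf\|g_k\|=0$ was proved in [15] under the additional condition

$$0<\langle g_k,g_{k-1}\rangle\le2\|g_k\|^2. \tag{1.6}$$

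Deng, Chen and Wan [8] removed (1.6) by observing that (1.4) makes the steps square summable. Their result suggests that (1.4) makes the PRP direction as safe as the negative gradient.

Convex problems offer a precise test of this idea. There, steepest descent with (1.4) has error $O(L\|x_0-x^*\|^2/k)$ in every dimension, and its iterates converge weakly (compare [4] and Theorem 2.8 below). We show that Algorithm 1 has neither property when $L/\rho$ is large. Its dimension-free worst-case error is $k^{-\Theta(\rho/L)}$, so the line search parameter enters the *exponent* of the rate. Neither exact steps nor (1.6) for $k\ge2$ restores the rate $1/k$.

The classical counterexamples of Powell [13] and Dai [6] use nonconvex functions; see also [9]. They motivate truncations of $\beta_k^{PRP}$ such as those in [10, 11]. For strongly convex functions and exact steps, Das Gupta, Freund, Sun and Taylor [7] obtain worst-case linear rates for PRP. For general smooth convex functions, Karimi and Vavasis [12] secure a rate by combining conjugate gradient steps with accelerated gradient steps. Bolte and Pauwels [3] show that steepest descent with exact steps need not converge on a convex function, but they impose no decrease test such as (1.4). For accelerated methods in Hilbert space, weak convergence holds and strong convergence can fail [17]. In our examples the function is convex, the directions satisfy a uniform angle condition, every step gives sufficient decrease, and even weak convergence fails.

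Section 2 states the results, Section 3 proves them, and Section 4 discusses their limits.

## 2 Main results

**Assumption 1.** The function $f$ is convex and attains its minimum $f^*$ at a point $x^*$.

**Assumption 2.** The function $f$ is differentiable and $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in H$.

We use the notation

$$\kappa=\frac L\rho,\quad R=\|x_0-x^*\|,\quad \delta_k=f(x_k)-f^*,\quad s_k=\alpha_kd_k,$$

$$r_k=\frac{\|d_k\|}{\|g_k\|}\ge1,\qquad \tau=\frac{\rho}{(L+2\sigma)^2(1+\kappa)^2}.$$

A run that stops has found a minimizer, so we consider only indices with $g_k\ne0$.

**Lemma 2.1.** *Let Assumptions 1 and 2 hold. Suppose that $d_0=-g_0$, that (1.5) holds with $|\beta_k|\le|\beta_k^{PRP}|$, and that the steps satisfy (1.4). Then*

$$\rho\|s_k\|^2\le\delta_k-\delta_{k+1}\le\alpha_k\|g_k\|^2=\frac{\|g_k\|\|s_k\|}{r_k}\le\Big(1+\frac\kappa2\Big)(\delta_k-\delta_{k+1}), \tag{2.1}$$

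$$r_{k+1}\le1+\frac{Lr_k\|s_k\|}{\|g_k\|}\le1+\kappa, \tag{2.2}$$

$$\delta_k-\delta_{k+1}\ge\tau\|g_k\|^2. \tag{2.3}$$

The next estimate takes the place of a bounded level set.

**Lemma 2.2.** *Under the hypotheses of Lemma 2.1,*

$$R_k:=R+\sum_{j<k}\|s_j\|\le R\,(\delta_0/\delta_k)^{4+6\kappa}.$$

Our examples use a known interpolation result (see [14], and [1] for Hilbert spaces).

**Lemma 2.3.** *Let a family of triples $(x_k,g_k,f_k)$, with $x_k,g_k\in H$ and $f_k$ real, satisfy*

$$\Delta_{kj}:=f_j-f_k-\langle g_k,x_j-x_k\rangle\ge\frac{\|g_j-g_k\|^2}{2L}\quad\text{for all }j,k. \tag{2.4}$$

*Then there is a convex $f$ satisfying Assumption 2 with $f(x_k)=f_k$ and $g(x_k)=g_k$. If the family is bounded, $f$ can be chosen with bounded level sets.*

We now give upper and lower bounds for Algorithm 1.

**Theorem 2.4.** *Under Assumptions 1 and 2, every run satisfies*

$$f(x_k)-f^*\le\tfrac12LR^2\,(1+\tau Lk)^{-1/(9+12\kappa)}.$$

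**Theorem 2.5.** *There is an absolute constant $K$ with the following property. Let $0<a\le1$, $0<\rho<\sigma$ and $L\ge K\rho/a$. Then there are a function $f$ on $\ell^2$ satisfying Assumptions 1 and 2, an infinite run, and constants $A,A',T>0$ such that:*

1. *For all $k$, $f(x_k)-f^*=A(k+T)^{-a}$ and $\|g_k\|\ge A'(k+T)^{-(1+a)/2}$.*
2. *If $a<1$, then $\|x_k\|\to\infty$.*
3. *If $a=1$, then $f$ has bounded level sets and $\{x_k\}$ does not converge weakly.*
4. *For each $N$, the iterates $x_0,\dots,x_N$ also begin a run for a function on a space of dimension at most $N+2$. This function has bounded level sets, satisfies Assumptions 1 and 2, and has the same $L$, $R$ and $\delta_0,\dots,\delta_N$.*

Fix $L,\rho,\sigma$. Let $\mathcal N(\epsilon)$ be the supremum of the indices $N$ with $\delta_N>\epsilon LR^2$, taken over all $n$, all functions on $R^n$ satisfying Assumptions 1 and 2, and all runs. Theorem 2.4, together with Theorem 2.5 for $a=K/\kappa$, gives the following.

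**Corollary 2.6.** *If $\kappa\ge K$, then for all sufficiently small $\epsilon$,*

$$c\,\epsilon^{-\kappa/K}\le\mathcal N(\epsilon)\le C\,\epsilon^{-(9+12\kappa)},$$

*where $c,C>0$ depend only on $L,\rho,\sigma$. The same holds if only functions with bounded level sets are admitted.*

The steps in Theorem 2.5 overshoot the minimizer on the search line. Overshooting is not needed for the method to be slow.

**Theorem 2.7.** *For each $\gamma\in(1,2]$ there is a constant $K_\gamma$ with the following property. If $0<a\le1$, $0<\rho<\sigma$ and $L\ge K_\gamma\rho/a^4$, then all conclusions of Theorem 2.5 hold for a run such that:*

*(a) each $\alpha_k$ is the unique minimizer of $\alpha\mapsto f(x_k+\alpha d_k)$;*

*(b) $f(x_k)-f(x_{k+1})\ge-(a^2/K_\gamma)\,\alpha_k\langle g_k,d_k\rangle$ for all $k$;*

*(c) for some $\iota>0$ and all $k\ge2$,*

$$\iota\|g_k\|^2\le\langle g_k,g_{k-1}\rangle\le\gamma\|g_k\|^2. \tag{2.5}$$

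By (a), this is also the run of the classical PRP and Hestenes-Stiefel methods with exact line search. By (a) and (b), it satisfies the strong Wolfe conditions with any curvature constant and any Armijo constant $c_1\le a^2/K_\gamma$. For small $c_1$, the dimension-free complexity exponent of these methods under the strong Wolfe conditions is therefore at least a constant times $c_1^{-1/2}$.

The last theorem shows that the restriction $\gamma>1$ is sharp. Its proof is a quasi-Fejér argument in the spirit of [4].

**Theorem 2.8.** *In addition to the hypotheses of Lemma 2.1, suppose that for some $\iota\in(0,1]$ and all $k\ge1$,*

$$0\le\beta_k\le(1-\iota)\|g_k\|^2/\|g_{k-1}\|^2. \tag{2.6}$$

*Then $\{x_k\}$ converges weakly to a minimizer, and*

$$\delta_k\le\Big(1+\frac{\kappa(2+\kappa)}{2\iota}\Big)\frac{R^2}{\tau k}.$$

*If (2.6) holds only for large $k$, then weak convergence and $\delta_k=O(1/k)$ still hold.*

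For $\beta_k=\beta_k^{PRP}$, condition (2.6) is exactly (2.5) with $\gamma=1$. It can always be enforced by truncating $\beta_k^{PRP}$ in the manner of [11]. The case $\beta_k=0$ is steepest descent.

## 3 Proof of main results

**The proof of Lemma 2.1:**

By (1.5), $-\langle g_k,s_k\rangle=\alpha_k\|g_k\|^2=\|g_k\|\|s_k\|/r_k$. Convexity and Assumption 2 give

$$\delta_k-\delta_{k+1}\le-\langle g_k,s_k\rangle\le\delta_k-\delta_{k+1}+\tfrac L2\|s_k\|^2.$$

Together with (1.4), this proves (2.1). In particular, $r_k\|s_k\|/\|g_k\|\le1/\rho$.

Since $|\beta_{k+1}|\le L\|g_{k+1}\|\|s_k\|/\|g_k\|^2$, formula (1.5) gives (2.2). Finally,

$$-2\sigma\alpha_k\|d_k\|^2\le\langle g_{k+1},d_k\rangle\le-\|g_k\|^2+L\alpha_k\|d_k\|^2,$$

so $\|g_k\|\le(L+2\sigma)r_k\|s_k\|$. Combining this with (2.1) and (2.2) yields (2.3). □

**The proof of Lemma 2.2:**

Convexity gives $\|g_k\|\ge\delta_k/R_k$. Put

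$$t_k=\frac{LR_k\|s_k\|}{\delta_k},\qquad u_k=t_k+\frac1{r_k},\qquad m_k=\frac{\delta_k}{LR_k^2}.$$

By (2.2), $r_{k+1}/r_k\le u_k$. We claim that $t_k+\ln u_k\le4t_ku_k$. If $u_k\ge1/2$, this follows from $\ln u_k\le u_k-1\le t_k$. If $u_k<1/2$, the left side is less than $1/2-\ln2<0$.

We have $m_kt_k=\|s_k\|/R_k\ge\ln(R_{k+1}/R_k)$. Also, by (2.1),

$$m_kt_ku_k\le\frac{L\|s_k\|^2+\|g_k\|\|s_k\|/r_k}{\delta_k}\le\Big(1+\frac{3\kappa}2\Big)\frac{\delta_k-\delta_{k+1}}{\delta_k}.$$

Multiplying the claim by $m_k$ therefore gives

$$\ln\frac{R_{k+1}}{R_k}+m_k\ln\frac{r_{k+1}}{r_k}\le(4+6\kappa)\ln\frac{\delta_k}{\delta_{k+1}}.$$

The sequence $m_k$ decreases, $r_0=1$, and $r_k\ge1$. Summation by parts shows that the partial sums of $m_k\ln(r_{k+1}/r_k)$ are nonnegative. Summing the last inequality proves the lemma. □

**The proof of Theorem 2.4:**

Let $z_k=2\delta_k/(LR^2)\le1$ and $p=9+12\kappa$. From (2.3), $\|g_k\|\ge\delta_k/R_k$ and Lemma 2.2,

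$$z_k-z_{k+1}\ge\frac{\tau L}2z_k^2\frac{R^2}{R_k^2}\ge\frac{\tau L}2z_k^{p+1}.$$

Convexity of $z\mapsto z^{-p}$ gives $z_{k+1}^{-p}\ge z_k^{-p}+p\tau L/2$. Hence $z_k^{-p}\ge1+\tau Lk$. □

**The proof of Lemma 2.3:**

We include the argument because we need this particular interpolant. Define

$$\phi_j(y)=\langle y,x_j\rangle-f_j+\frac{\|y-g_j\|^2}{2L},\qquad\phi=\sup_j\phi_j.$$

By (2.4), $\phi(g_k)=\phi_k(g_k)$. Thus $\phi$ is proper, lower semicontinuous and $1/L$-strongly convex. Its Fenchel conjugate $f$ is consequently finite and convex, with an $L$-Lipschitz gradient [2].

Whenever $\phi(y)=\phi_k(y)$, we have $\nabla\phi_k(y)\in\partial\phi(y)$, that is,

$$g\big(x_k+(y-g_k)/L\big)=y. \tag{3.1}$$

Taking $y=g_k$ gives $g(x_k)=g_k$ and $f(x_k)=\langle g_k,x_k\rangle-\phi(g_k)=f_k$. For bounded data, $\phi$ is bounded above on the unit ball, so $f(x)\ge\|x\|-\mathrm{const}$. □

**The proof of Theorems 2.5 and 2.7:**

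Each iterate will be the orthogonal sum of a fast part and a slow part. The fast part determines the parameters $\beta_k$ and $\theta_k$, and makes $\beta_k$ negative at every second iteration. These parameters allow the slow part to follow a curve that stays away from the minimizer.

*Step 1. Two periodic patterns.*

A pattern consists of vectors $D_k$ ($k\in\mathbb Z$) in a Hilbert space, numbers $\alpha_k>0$ of period 4, and numbers $\beta_k,\theta_k$ of period 2 with $\beta_0<0<\beta_1$, $\theta_k>0$ and $\theta_k\ne2$. For a scalar or vector sequence $d$, put

$$(\mathcal Gd)_k=(\beta_kd_{k-1}-d_k)/\theta_k.$$

Since $\beta_0\beta_1\ne1$, the map $\mathcal G$ is invertible on scalar sequences of period 2.

Let $Z=\mathcal GD$. Let $S_{kj}=\sum_{i=k}^{j-1}\alpha_iD_i$ for $j>k$, and $S_{kj}=-S_{jk}$ for $j<k$. Write $\operatorname{av}$ for the mean over a period. We require four properties.

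**(P1)** The matrix $\langle D_i,D_j\rangle$ is banded and invariant under $(i,j)\mapsto(i+2,j+2)$. Moreover, $\|\sum c_kD_k\|^2\ge c\sum c_k^2$ for some $c>0$ and all finite sums.

**(P2)** The pair $(g,d)=(Z,D)$ satisfies

$$\langle g_k,d_k\rangle=-\|g_k\|^2, \tag{3.2}$$

$$\beta_k\|g_{k-1}\|^2=\langle g_k,g_k-g_{k-1}\rangle. \tag{3.3}$$

**(P3)** We have $\langle Z_k,S_{kj}\rangle<0$ for $j\ne k$, apart from pairs $(k,j)$ declared *exceptional*. Also, $\langle D_0,S_{0j}\rangle>0$ for $j>0$, and $\beta_1\|D_0\|^2>\langle Z_1,D_0\rangle$.

**(P4)** There is a scalar sequence $\eta$ of period 4 with $\mathcal G\eta\ge1$ and $\operatorname{av}(\alpha\eta)=0$. For each $\zeta\in(0,1]$ there is a scalar sequence $\xi$ of period 4, bounded uniformly in $\zeta$, with $\mathcal G\xi\equiv-\zeta$ and $\nu:=\operatorname{av}(\alpha\xi)>0$.

Both patterns contain a small number $\omega>0$, which is fixed at the end of this step.

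*Pattern A (for Theorem 2.5).* There are no exceptional pairs. Let $\{W_m,W'_m:m\in\mathbb Z\}$ be orthonormal, and set

$$Y_m=-6W_{m-1}-7W_m-14W_{m+1}+\sqrt{20}\,W'_m,$$

$$X_m=Y_m+42W_m,\qquad U_m=X_m+Y_{m-1}.$$

Take $D_{2m}=X_m$, $D_{2m+1}=21Y_m$ and

$$\beta_0=-\tfrac1{21},\quad\beta_1=21,\quad\theta_0=\tfrac67,\quad\theta_1=6,\quad(\alpha_0,\dots,\alpha_3)=(1+\omega,\omega,1,\omega).$$

Then $Z_{2m}=-\frac76U_m$ and $Z_{2m+1}=147W_m$, where

$$U_0=-6W_{-2}-13W_{-1}+21W_0-14W_1+\sqrt{20}\,(W'_{-1}+W'_0).$$

In a combination $\sum(p_mY_m+q_mW_m)$, the $W'$-coordinates control the $\ell^2$-norm of $p$, and the $W$-coordinates then control that of $q$. This gives (P1). Property (P2) follows from

$$\|Z_0\|^2=-\langle Z_0,D_0\rangle=1200.5,\qquad\|Z_1\|^2=-\langle Z_1,D_1\rangle=21609,$$

$$\langle Z_1,Z_0\rangle=-3601.5,\qquad\langle Z_0,Z_{-1}\rangle=2229.5.$$

The sequence $\chi=(1,21,-1,-21)$ of period 4 satisfies $\mathcal G\chi=0$ and $\operatorname{av}(\alpha\chi)=\omega/4\ne0$. Solve $\mathcal G\eta=1$ and $\mathcal G\xi=-\zeta$ with period 2, and add suitable multiples of $\chi$. This gives (P4) with $\nu=1$.

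*Pattern B (for Theorem 2.7).* The exceptional pairs are $(k,k-1)$ for all $k$, and $(k,k-2)$ for odd $k$. Put

$$h=(\gamma-1)/4,\qquad v=3+100h\le28,\qquad e=97-100h^2>90.$$

Choose vectors $X_m,W_m$ whose only nonzero inner products are

$$\|X_m\|^2=97,\quad\langle X_m,X_{m\pm1}\rangle=-v,\quad\|W_m\|^2=3,\quad\langle W_m,W_{m\pm1}\rangle=1,$$

$$\langle W_m,X_{m-1}\rangle=1,\qquad\langle W_m,X_{m+1}\rangle=-3.$$

For coefficient sequences $p$ of $X$ and $q$ of $W$, the associated quadratic form is at least $41\|p\|^2-8\|p\|\|q\|+\|q\|^2$. It is uniformly positive definite, so such vectors exist. Set $Y_m=X_m-W_m$, $U_m=X_m+hY_{m-1}$ and

$$D_{2m}=X_m/e,\quad D_{2m+1}=Y_m/3,\quad\beta_0=-3h/e,\quad\beta_1=e/3,$$

$$\theta_k=1,\qquad\alpha_{2m}=e,\qquad\alpha_{2m+1}=3\omega.$$

Then (P1) holds, $Z_{2m}=-U_m/e$ and $Z_{2m+1}=W_m/3$. Property (P2) follows from

$$\langle Z_k,D_{k-1}\rangle=0,\quad\|Z_0\|^2=\frac1e,\quad\|Z_1\|^2=\frac13,\quad\langle Z_1,Z_0\rangle=0,\quad\langle Z_0,Z_{-1}\rangle=\frac{1+h}e. \tag{3.4}$$

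Every scalar sequence $\xi$ of period 2 satisfies

$$\alpha_0\xi_0+\alpha_1\xi_1=-w_0(\mathcal G\xi)_0-w_1(\mathcal G\xi)_1,\qquad w_0=\frac{e(1+\omega)}{1+h},\quad w_1=\frac{3(\omega-h)}{1+h}.$$

For $\omega<h$ we have $w_1<0<w_0+w_1$. Solving $\mathcal G\eta=(1,w_0/|w_1|)$ and $\mathcal G\xi=-\zeta$ gives (P4) with $\nu=\zeta(w_0+w_1)/2$.

*Verification of (P3).* Its last inequality reads $21\cdot1477>147\cdot35$ in Pattern A, and follows from (3.4) in Pattern B. For the other inequalities we use Table 1.

Table 1: Inner products with $X_m$ (zero for all other $m$)

| Pattern | Vector | $X_{-3}$ | $X_{-2}$ | $X_{-1}$ | $X_0$ | $X_1$ | $X_2$ |
|---|---|---|---|---|---|---|---|
| A | $U_0$ | 84 | −28 | −693 | 1029 | −616 | 84 |
| A | $W_0$ | 0 | 0 | −14 | 35 | −6 | 0 |
| A | $X_0$ | 0 | 84 | −700 | 1477 | −700 | 84 |
| B | $U_0$ | 0 | $-h(v+1)$ | $-3-3h$ | $e$ | $-v$ | 0 |
| B | $W_0$ | 0 | 0 | 1 | 0 | −3 | 0 |
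| B | $X_0$ | 0 | 0 | $-v$ | 97 | $-v$ | 0 |

Suppose first that $S_{kj}$ consists of a single term of odd index. If $k$ is odd, the required sign follows from (3.2). If $k$ is even, it follows from $\langle U_0,Y_{-1}\rangle=-147$ in Pattern A, and the pair is exceptional in Pattern B.

In every other case, at $\omega=0$ the number $\langle Z_k,S_{kj}\rangle$ is a positive multiple of one of

$$-\langle U_0,X_0+\dots+X_m\rangle,\qquad\langle U_0,X_{-1}+\dots+X_{-1-m}\rangle,$$

$$\langle W_0,X_1+\dots+X_{1+m}\rangle,\qquad-\langle W_0,X_0+\dots+X_{-m}\rangle,$$

with $m\ge0$. By Table 1 these are all negative, except for $\langle W_0,X_0\rangle=0$ in Pattern B, which corresponds to exceptional pairs. Likewise $\langle X_0,X_0+\dots+X_m\rangle>0$.

By (P1), only finitely many distinct inequalities occur. They therefore persist for a small $\omega>0$, which we now fix.

From here on, $C$ and $c$ denote positive constants that depend only on the pattern, as do the constants in $O(\cdot)$. In particular, they do not depend on $a$.

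*Step 2. A curve.*

Put $\mu=(1-a)/2$ and $b=(1+a)/2$. The functions $\Phi(u)=(2/\pi)^{1/4}\exp(-(\cdot-u)^2)$ form a smooth curve in $L^2(\mathbb R)$ with bounded derivatives, and

$$\langle\Phi(u),\Phi(u')\rangle=\exp(-(u-u')^2/2).$$

Let $I_a=1$ if $a=1$, and $I_a=0$ otherwise. For $t\ge1$ define, in $L^2(\mathbb R)\oplus\mathbb R^2$,

$$V(t)=t^\mu\Phi(\ln t)\oplus I_a(\cos\ln t,\sin\ln t),$$

$$B(t)=\exp(\mu^2/2)\,t^{-b}\Phi(\ln t-\mu)\oplus0.$$

With $u=\ln(s/t)$, direct computation gives

$$\langle B(t),V(s)\rangle=t^{-a}\exp(-u^2/2),\qquad\langle V'(t),V(s)\rangle=t^{-a}(q(u)+\mu), \tag{3.5}$$

where

$$q(u)=(\mu+u)\exp(\mu u-u^2/2)-\mu+I_a\sin u.$$

Here $q(0)=0$ and $1\le q'(0)\le2$, and $q,q',q''$ are bounded uniformly in $a$. We also allow $s=\infty$, with the conventions $V(\infty)=0$ and $q(\infty)=-\mu$.

From the definitions, and by differentiating (3.5) in $t$, we obtain for all $s$

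$$\begin{gathered}\|V'(t)\|+\|B(t)\|\le Ct^{-b},\qquad\|V''(t)\|+\|B'(t)\|\le Ct^{-b-1},\\ |\langle V''(t),V(s)\rangle|+|\langle B'(t),V(s)\rangle|\le Ct^{-2b}.\end{gathered} \tag{3.6}$$

Fix an absolute constant $c_0\in(0,1/6]$ with $c_0|q|\le1/6$ and $c_0|q''|\le1/6$, and put $\zeta=c_0a/q'(0)$. Take $\xi,\eta,\nu$ from (P4). Then $\nu=1$ in Pattern A, and $ca\le\nu\le C$ in Pattern B.

For $\ell\ge1$, define

$$\begin{aligned}\Gamma_\ell(t,s)&=c_0(s^{-a}-t^{-a})-\langle\ell B(t)-\zeta V'(t),V(s)-V(t)\rangle\\&=t^{-a}\big[c_0(\exp(-au)-1)+\ell(1-\exp(-u^2/2))+\zeta q(u)\big].\end{aligned}$$

Note that $1-\exp(-u^2/2)\ge\frac13\min\{1,u^2\}$. For $|u|\le1$, the inequality $c_0(\exp(-au)-1)\ge-\zeta q'(0)u$ shows that the bracket is at least $u^2/3-u^2/12$. For $|u|\ge1$, the bracket is at least $c_0\exp(-au)$. Consequently,

$$\Gamma_\ell(t,s)\ge0\ \text{ for all }s,\qquad\Gamma_\ell(t,s)\ge c_0s^{-a}\ \text{ for }s\le t/3. \tag{3.7}$$

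For $u\ge0$ we also have $c_0q(u)\ge-\frac16\min\{1,u^2\}$. Therefore

$$\langle\ell B(t)-zV'(t),V(s)-V(t)\rangle\le0\qquad\text{if }s\ge t\text{ and }0\le z\le c_0\ell. \tag{3.8}$$

*Step 3. The slow part.*

We index the run by $k\ge T$, where $T$ is a large multiple of 4. The extra index $\infty$ stands for the minimizer, and all positions, gradients and values with that index are zero. Define

$$\pi_k=\xi_kV'(k)+\eta_kB(k),\qquad P_k=(\mathcal G\eta)_kB(k)-\zeta V'(k).$$

Then

$$(\mathcal G\pi)_k=P_k-\frac{\beta_k}{\theta_k}\int_{k-1}^k\big(\xi_{k-1}V''(t)+\eta_{k-1}B'(t)\big)\,dt. \tag{3.9}$$

A run must begin with a steepest descent step, so we modify the first two terms. Let

$$\lambda_*=\frac{\|Z_1\|^2}{\beta_1\|D_0\|^2-\langle Z_1,D_0\rangle}>0,\qquad\mathcal K=\{\ell B(T)-zV'(T):0\le z\le c_0\ell\}.$$

Put $Q=\Lambda(2B(T)-c_0V'(T))$. The coefficients of $B(T)$ and $V'(T)$ in $\pi_T$ and $P_T$ are bounded by $C$. We can therefore fix $\Lambda>0$, depending only on the pattern, so that

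$$\lambda(Q-\pi_T)-P_T\in\mathcal K\qquad\text{for all }\lambda\in[\lambda_*/2,2\lambda_*].$$

Set

$$\bar d_T=\pi_T-Q,\qquad\bar d_{T+1}=\pi_{T+1}-\beta_1Q,\qquad\bar d_k=\pi_k\quad(k\ge T+2).$$

Set $\bar g_k=(\mathcal G\bar d)_k$ for $k>T$, and $\bar g_T=-\lambda\bar d_T$. The number $\lambda\in[\lambda_*/2,2\lambda_*]$ will be specified in Step 4; the vectors $\bar d_k$ do not depend on it. We have $\|\bar d_k\|+\|\bar g_k\|\le Ck^{-b}$.

The terms with $Q$ cancel in $\bar g_{T+1}$. They contribute $-\beta_0\beta_1Q/\theta_0\in\mathcal K$ to $\bar g_{T+2}$. Thus $\bar g_k-P_k$ consists of the integral term in (3.9) when $k>T$, together with an element of $\mathcal K$ of norm $O(T^{-b})$ when $k\in\{T,T+2\}$. By (3.6), (3.8) and $\|V(T+2)-V(T)\|\le CT^{-b}$,

$$\langle\bar g_k-P_k,V(j)-V(k)\rangle\le Ck^{-2b}\qquad(T\le j\le\infty). \tag{3.10}$$

Define the slow positions by

$$\bar x_k=\nu V(k)-\sum_{i\ge k}\big[\alpha_i\bar d_i-\nu(V(i+1)-V(i))\big].$$

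For $i\ge T+2$, the summand equals $(\alpha_i\xi_i-\nu)V'(i)+\alpha_i\eta_iB(i)+O(i^{-b-1})$. Both coefficients have mean zero, so four consecutive summands add up to $O(i^{-b-1})$. Hence the series converges, and

$$\bar x_{k+1}-\bar x_k=\alpha_k\bar d_k,\qquad\|\bar x_k-\nu V(k)\|\le Ck^{-b}. \tag{3.11}$$

Finally, put $f_k=\nu c_0k^{-a}$. Write $l=\min\{j,k\}$ and $\ell=(\mathcal G\eta)_k$. By (3.10) and (3.11),

$$f_j-f_k-\langle\bar g_k,\bar x_j-\bar x_k\rangle\ge\nu\Gamma_\ell(k,j)-C_1l^{-2b}, \tag{3.12}$$

where $C_1$ depends only on the pattern.

*Step 4. The fast part.*

We seek $d_k=\hat d_k\oplus\bar d_k$ such that $g_k=(\mathcal Gd)_k$ satisfies (3.2) for $k\ge T+1$ and (3.3) for $k\ge T+2$. These equations are linear in the Gram matrix $G_{ij}=\langle d_i,d_j\rangle$.

Let $M$ be large. Let $\iota>0$ be small in Pattern B, and let $\iota=0$ in Pattern A. Start from

$$G^0_{ij}=M^2(ij)^{-b}\langle D_i,D_j\rangle+\langle\bar d_i,\bar d_j\rangle\qquad(i,j\ge T),$$

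and change entries symmetrically in three rounds.

(i) In Pattern B only, for odd $k\ge T+3$, determine $G_{k-1,k-1}$ from

$$(1-\iota)(G_{kk}-\beta_1^2G_{k-1,k-1})=\beta_1(G_{k-1,k-1}-\beta_0^2G_{k-2,k-2}). \tag{3.13}$$

(ii) For $k\ge T+1$, determine $G_{k,k-1}$ from (3.2), which reads

$$\beta_k(\theta_k-2)G_{k,k-1}+\beta_k^2G_{k-1,k-1}+(1-\theta_k)G_{kk}=0.$$

(iii) For $k\ge T+2$, determine $G_{k,k-2}$ from (3.3). Its coefficient has modulus $|\beta_{k-1}|/(\theta_k\theta_{k-1})$, and all other entries in that equation have $|i-j|\le1$.

Each equation contains exactly one entry changed in its round, and the coefficient of that entry is bounded away from zero. Later rounds do not disturb earlier equations.

The matrix $\langle D_i,D_j\rangle$ solves all these homogeneous equations with $\iota=0$, by (P2) and (3.4). For $i,j$ within a bounded distance of $k$,

$$G^0_{ij}=M^2k^{-2b}\big(\langle D_i,D_j\rangle+O(M^{-2}+T^{-1})\big).$$

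It follows that

$$G_{ij}-G^0_{ij}=M^2(ij)^{-b}E_{ij},\qquad|E_{ij}|\le C\vartheta,\qquad\vartheta:=M^{-2}+T^{-1}+\iota,$$

with $E_{ij}=0$ for $|i-j|>2$.

For small $\vartheta$, (P1) shows that $\langle D_i,D_j\rangle+E_{ij}$ is positive definite. So there are vectors $\hat d_k$ in a separable Hilbert space with

$$\langle\hat d_i,\hat d_j\rangle=M^2(ij)^{-b}\big(\langle D_i,D_j\rangle+E_{ij}\big).$$

The vectors $d_k=\hat d_k\oplus\bar d_k$ have Gram matrix $G$, as required. We identify the total space with $\ell^2$.

Now put

$$\lambda=\frac{\|g_{T+1}\|^2}{\beta_1\|d_T\|^2-\langle g_{T+1},d_T\rangle}=\lambda_*+O(\vartheta),\qquad g_T=-\lambda d_T.$$

For small $\vartheta$, $\lambda$ lies in the interval used in Step 3. This choice gives $\beta^{PRP}_{T+1}=\beta_1/\lambda$, while (3.3) gives $\beta_k^{PRP}=\beta_k$ for $k\ge T+2$. By (3.2) and $g=\mathcal Gd$, we have $d_k=-g_k+\beta_k\Pi_kd_{k-1}$ for $k>T$. Hence the directions that Algorithm 1 computes from $g_T,g_{T+1},\dots$ are exactly

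$$\lambda d_T,\ d_{T+1},\ d_{T+2},\ \dots$$

We use the stepsizes $\alpha_T/\lambda,\alpha_{T+1},\alpha_{T+2},\dots$ and the positions

$$x_k=\hat x_k\oplus\bar x_k,\qquad\hat x_k=-\sum_{i\ge k}\alpha_i\hat d_i.$$

The series converges because its Gram matrix is banded and $2b>1$. Write $g_k=\hat g_k\oplus\bar g_k$.

*Step 5. Convexity and the line search.*

For $k>T$, the product $\langle\hat g_k,\hat x_j-\hat x_k\rangle$ involves boundedly many Gram entries, all near $(k,k)$. It therefore equals $M^2k^{-2b}(\langle Z_k,S_{kj}\rangle+O(\vartheta))$. For $k=T$ the same holds with $-\lambda D_T$ in place of $Z_k$. By (P3), for small $\vartheta$,

$$\langle\hat g_k,\hat x_j-\hat x_k\rangle\le-c_2M^2k^{-2b} \tag{3.14}$$

for all nonexceptional pairs with $j\ne k$, including $j=\infty$. Here $c_2>0$ depends only on the pattern.

In Pattern A, (3.14) gives $\langle g_k,x_k-x_{k-1}\rangle\ge(c_2M^2-C)k^{-2b}$. In Pattern B, (3.2) and $\theta_k=1$ give $\langle g_k,d_{k-1}\rangle=0$. For large $M$, the second inequality in (1.4) thus holds for every $\sigma>0$.

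Fix $M$, depending only on the pattern, so large that this is true, that $c_2M^2\ge9(C_1+1)$, and that $M^{-2}$ is less than half of every bound imposed on $\vartheta$ in this proof. From now on $M$ is absorbed in the constants, so

$$ck^{-b}\le\|g_k\|\le Ck^{-b},\qquad\|x_{k+1}-x_k\|\le Ck^{-b},\qquad f_k-f_{k+1}\ge c\,\nu a\,k^{-2b}. \tag{3.15}$$

Only $T$ and $\iota$ remain to be chosen, and they may depend on $a$. We require $\nu c_0T\ge C_1+1$.

For a nonexceptional pair with $j\ne k$ and $k$ finite, (3.12) and (3.14) give

$$\Delta_{kj}\ge9(C_1+1)k^{-2b}+\nu\Gamma_\ell(k,j)-C_1l^{-2b}.$$

Both of the first two terms are nonnegative. If $j\ge k/3$, the first is at least $(C_1+1)l^{-2b}$. If $j<k/3$, the second is at least $\nu c_0j^{-a}\ge(C_1+1)l^{-2b}$, by (3.7). Also $\Delta_{\infty j}=f_j\ge j^{-2b}$. Thus

$$\Delta_{kj}\ge l^{-2b}\qquad\text{for all nonexceptional pairs with }j\ne k. \tag{3.16}$$

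It remains to treat the exceptional pairs of Pattern B. There $\|g_k\|^2=G_{kk}-\beta_k^2G_{k-1,k-1}$ for $k>T$. So (3.13) and (3.3) give

$$\langle g_k,g_{k-1}\rangle=\iota\|g_k\|^2\qquad(k\ge T+3\text{ odd}). \tag{3.17}$$

Since $\langle g_k,d_{k-1}\rangle=0$, we have $\Delta_{k,k-1}=f_{k-1}-f_k$. For odd $k\ge T+3$, the identity $d_{k-1}=-g_{k-1}+\beta_0d_{k-2}$ yields $\langle g_k,d_{k-2}\rangle=\iota\|g_k\|^2/\beta_0$. Hence

$$\Delta_{k,k-2}=f_{k-2}-f_k+\alpha_1\iota\|g_k\|^2/\beta_0.$$

Choose $\iota$ to be a sufficiently small multiple of $\nu a$. By (3.15),

$$\Delta_{kj}\ge c\,\nu a\,l^{-2b}\qquad\text{for all exceptional pairs}. \tag{3.18}$$

We have $\|g_j-g_k\|^2\le Cl^{-2b}$. Therefore (3.16) and (3.18) imply

$$\Delta_{kj}\ge\|g_j-g_k\|^2/L_0\qquad\text{for all }j,k, \tag{3.19}$$

with $L_0=C$ in Pattern A and $L_0=C/a^2$ in Pattern B. By (3.15), the first inequality in (1.4) holds with $\rho_0=ca$ in Pattern A and with $\rho_0=ca^2$ in Pattern B.

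*Step 6. Conclusion.*

Apply Lemma 2.3 with $L=L_0$ to all the data, including $(x_\infty,g_\infty,f_\infty)=(0,0,0)$. We obtain a convex $f$ with minimizer $0$ and $f^*=0$, for which $\{x_k\}_{k\ge T}$ is a run.

Multiplying $f$ by a positive number multiplies $g_k$, $d_k$, $L_0$ and $\rho_0$ by that number. The iterates are unchanged if the stepsizes are divided by it. Thus only the ratio $L_0/\rho_0$ matters. It is at most $C/a$ in Pattern A and at most $C/a^4$ in Pattern B. This gives $K$ and $K_\gamma$.

After shifting the index by $T$, statement 1 follows from the definition of $f_k$ and (3.15). For $a<1$, (3.11) gives $\|x_k\|\ge\nu k^\mu-Ck^{-b}\to\infty$, which is statement 2.

For $a=1$, the data are bounded, so $f$ has bounded level sets. The $\mathbb R^2$-component of $x_k$ is $\nu(\cos\ln k,\sin\ln k)+O(1/k)$, which has no limit. This proves statement 3.

For statement 4, apply Lemma 2.3 only to the indices $T,\dots,T+N$ and $\infty$, in the span of $x_T,d_T,\dots,d_{T+N}$.

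Finally, we verify (a)–(c) in Pattern B. Property (b) follows from (3.15) and $\nu\ge ca$, after enlarging $K_\gamma$ if necessary. Property (c) is (3.17) for odd $k$. For even $k\ge T+2$, (3.4) gives

$$\langle g_k,g_{k-1}\rangle/\|g_k\|^2=1+h+O(\vartheta),$$

which lies in $[1,\gamma]$ for small $\vartheta$.

For (a), fix $k>T$ and use the functions $\phi_j$ of Lemma 2.3. By (3.16), (3.18) and (3.19),

$$\inf_{j\ne k}\big(\phi_k(g_k)-\phi_j(g_k)\big)\ge\tfrac12\inf_{j\ne k}\Delta_{kj}>0.$$

The vectors $g_j$ and $\hat x_j$ are bounded. By (3.5) and (3.11), $\langle d_{k-1},x_j\rangle$ is then bounded in $j$. Hence $\phi=\phi_k$ at $g_k+L_0td_{k-1}$ for small $|t|$. By (3.1),

$$\frac{d}{dt}f(x_k+td_{k-1})=L_0t\|d_{k-1}\|^2\qquad\text{for small }|t|.$$

Since $f$ is convex, $x_k$ is its unique minimizer on the search line. The same argument applies to the finite-dimensional interpolants. □

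**The proof of Theorem 2.8:**

Write (1.5) as $d_k=-\theta_kg_k+\beta_kd_{k-1}$, where $\theta_k=1+\beta_k\langle g_k,d_{k-1}\rangle/\|g_k\|^2$. Convexity gives $\langle g_k,d_{k-1}\rangle\ge-\|g_{k-1}\|^2$, so (2.6) implies $\theta_k\ge\iota$.

Let $z$ be any minimizer, and put $J_k=\langle d_k,x_{k+1}-z\rangle/\|g_k\|^2$. We have $\langle g_k,x_k-z\rangle\ge0$, and $\alpha_kr_k^2\le1/\rho$ by (2.1). Therefore

$$J_0\le\frac1\rho,\qquad J_k\le(1-\iota)\max\{J_{k-1},0\}+\frac1\rho,$$

and so $J_k\le1/(\iota\rho)$. Using (2.1) again,

$$\|x_{k+1}-z\|^2-\|x_k-z\|^2\le2\alpha_k\|g_k\|^2J_k\le\frac{2+\kappa}{\iota\rho}(\delta_k-\delta_{k+1}). \tag{3.20}$$

Since $\delta_0\le LR^2/2$, it follows that

$$\|x_k-x^*\|^2\le\bar R^2:=\Big(1+\frac{\kappa(2+\kappa)}{2\iota}\Big)R^2.$$

Now (2.3) and convexity give $\delta_k-\delta_{k+1}\ge\tau\delta_k^2/\bar R^2$. Hence $\delta_k\le\bar R^2/(\tau k)$.

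By (3.20), $\|x_k-z\|$ converges for every minimizer $z$. Since $\delta_k\to0$, every weak cluster point is a minimizer. By Opial's lemma [2], these two facts imply weak convergence to a minimizer.

If (2.6) holds only for $k>k_0$, repeat the argument from $k_0$ with the bound $J_k\le\max\{J_{k_0},1/(\iota\rho)\}$. □

## 4 Final Remarks

For large $L/\rho$, we have determined the dimension-free complexity exponent of Algorithm 1 on smooth convex functions up to an absolute factor. The results also clarify the role of (1.6). It is unnecessary for convergence of the gradients, as shown in [8]. For the rate $O(1/k)$ and for weak convergence, the critical upper constant in its uniform version (2.5) is 1, not 2.

The lower bounds have three limits. The dimension grows with the number of iterations. The constants $K$ and $K_\gamma$ have not been computed or optimized. Finally, the error is measured against the initial distance $R$. If the initial level set has diameter $D$, then (2.3) gives $\delta_k\le D^2/(\tau k)$; in our examples with $a<1$, $D$ is infinite or grows with $N$.

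For exact steps satisfying (1.4), we have only shown that the exponent lies between constant multiples of $(L/\rho)^{1/4}$ and $L/\rho$. Its true order remains open.
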